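# The number of samples needed for Hammerstein identification with a long filter and small noise

Claude

*Autonomous unpublished manuscript*

**Summary**

Identifying a Hammerstein system with $m$ basis functions and a filter of length $n$ is a bilinear tensor problem with $m+n-1$ unknowns. It is shown that the number of samples needed in the worst case is nevertheless governed by the product $mn$. The setting is Gaussian output noise of small level $\tau$, a bounded orthonormal basis, and sample sizes that exceed $m+n$ by a polylogarithmic factor. For white noise inputs, the threshold is $\frac{\pi}{2}\,mn/\log(\sqrt n/\tau)$, up to a factor arbitrarily close to one. It is attained by a polynomial-time algorithm that uses periodically extended white noise. No input, even one generated by feedback, lowers the threshold below $\frac{\pi}{2}\,mn/\log(n/\tau)$. Both results follow from a bandwidth criterion for individual systems.

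**KEYWORDS**

bilinear tensor problem, conditioning, experiment design, Hammerstein identification, Remez inequality, sample complexity

## 1 | INTRODUCTION

A Hammerstein system is a static nonlinearity $f=\sum_i x_i\phi_i$ in series with a linear filter $y$. We study the recovery of $x\in\mathbb R^m$ and $y\in\mathbb R^n$ from the noisy outputs

$$
b_t=\sum_{j=0}^{n-1}\sum_{i=1}^m x_iy_j\,\phi_i(u_{t-j})+\tau e_t,\qquad t=1,\dots,l, \tag{1}
$$

where the inputs $u_t$ are known and the $e_t$ are independent $N(0,1)$ variables. In tensor notation, $b=\mathcal A\cdot(x,y)_{2,3}+\tau e$, where $\mathcal A\in\mathbb R^{l\times m\times n}$ has the elements $\phi_i(u_{t-j})$.

Eldén and Ahmadi-Asl[1] solve the corresponding least squares problem by Gauss–Newton and variable projection methods, which they test on Hammerstein tensors and on Gaussian random tensors. Their perturbation theory bounds the error in terms of singular values of the Jacobian. It does not say how large these singular values can be made, and hence how many samples are needed. Overparametrization methods[2,3] treat the products $x_iy_j$ as independent unknowns and require $l\ge mn$. By keeping the bilinear form, one hopes to manage with $l$ of the order $m+n$. For Gaussian tensors, this hope is justified by the work of Candès and Plan.[4]

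Our main result, Theorem 3, shows that Hammerstein tensors obey a different law. Assume that the basis is bounded and orthonormal, that $\tau$ is small, and that $l$ exceeds $m+n$ by a polylogarithmic factor. With white noise input, periodic extension being allowed, the number of samples that is necessary and sufficient for identifying every system accurately is

$$
\frac{\pi}{2}\,\frac{mn}{\log(\sqrt n/\tau)}, \tag{2}
$$

up to a factor arbitrarily close to one. Sufficiency is proved with a polynomial-time algorithm. For arbitrary inputs, including those generated by feedback, one still needs

$$
\frac{\pi}{2}\,\frac{mn}{\log(n/\tau)} \tag{3}
$$

samples, in the same sense. Thus, in the worst case, the bilinear structure saves only a logarithmic factor over $mn$. Input design saves at most a further factor of two, and asymptotically nothing if $\log(1/\tau)/\log n\to\infty$.

The explanation is a criterion for individual systems. If the gain of the filter is well above the noise on a fraction $W$ of all frequencies, then the data contain about $lW$ useful equations for $x$. Theorem 1 shows that $lW$ slightly larger than $m$ is enough, although the filter is unknown. Theorem 2 shows that $lW$ slightly smaller than $m$ is not enough if the gain elsewhere is sufficiently far below the noise, even when the filter is known.

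The closest earlier results concern blind deconvolution with subspace constraints, of which (1) is an instance. Li et al.[5] prove identifiability when the number of samples matches the number of unknowns. The efficient methods of Ahmed et al.[6] and Li et al.[7] use a Gaussian subspace and need, up to logarithms, $n+\kappa^2m$ samples, where $\kappa$ is the peak gain of the normalized filter. Since $\kappa^2$ can equal $n$, this is $mn$ in the worst case. The minimax error bounds of Chen et al.[8] also depend on such a flatness parameter. Krahmer and Stöger[9] prove polynomial noise amplification for one particular method, nuclear norm minimization. We know of no earlier bound of the form (2) or (3).

Several ideas are borrowed. Counting equations by bandwidth goes back to Landau[10] and Slepian,[11] and the worst filters are built from those of Dolph.[12] The linearization through the reciprocal of the filter is used in self-calibration; see the work of Ling and Strohmer.[13] Periodic inputs and local polynomial models are standard in frequency domain identification.[14] We also rely on the sharp Remez inequality of Tikhonov and Yuditskii[15] and on a universality theorem of Brailovskaya and van Handel.[16] The main new tool is Lemma 2, which shows that a polynomial varies slowly on most of every superlevel set, however small that set is.

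Section 2 fixes the model, and Section 3 describes the algorithm. Its error is estimated in Section 4. Lower bounds are derived in Section 5, and the thresholds (2) and (3) in Section 6.

### 1.1 | Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A standard complex Gaussian has independent $N(0,1/2)$ real and imaginary parts.

Frequencies belong to the circle $\mathbb R/2\pi\mathbb Z$, with distance $d$. Lebesgue measure on the circle, normalized to total mass 1, is denoted $\operatorname{meas}$. Integrals without limits and the norm $\|\cdot\|_1$ refer to this measure.

## 2 | THE HAMMERSTEIN MODEL

The inputs take values in a set $\mathcal U$ with a probability distribution $\mu$. Put $\phi=(\phi_1,\dots,\phi_m)^T$, $\bar\phi=\mathbb E_\mu\phi$, and $\psi=\phi-\bar\phi$. Throughout, the basis is assumed to be orthonormal and bounded in the sense that

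$$
\mathbb E_\mu\,\psi\psi^T=I_m,\qquad \|\psi(u)\|^2\le Km\quad\text{for all }u\in\mathcal U. \tag{4}
$$

For instance, the span of $u,u^2,\dots,u^m$ on an interval has such a basis with $K=2$, consisting of shifted Chebyshev polynomials, if $\mu$ is the arcsine law. More generally, let $1,\phi_1,\dots,\phi_m$ be continuous and linearly independent on a compact set. By the theorem of Kiefer and Wolfowitz,[17] a D-optimal $\mu$ then gives $K=1$ after a change of basis.

A *system* is a pair $(x,y)$ with $\|y\|=1$ and $1/2\le\|x\|\le2$. For independent inputs from $\mu$, the noise-free output has variance $\|x\|^2$, so $\tau$ is essentially the relative noise level. The *error* of an estimate $\hat X\in\mathbb R^{m\times n}$ is $\|\hat X-xy^T\|$.

An *experiment* is any rule, possibly randomized, for choosing the $l'=l+n-1$ inputs $u_{2-n},\dots,u_l$. The input $u_t$ may depend on $b_1,\dots,b_{t-1}$. An experiment is *white* if it draws independent values from $\mu$ and uses each of them at one or two prescribed times. This covers independent inputs, with or without a partial periodic extension. An *estimator* is any function of the inputs and outputs, possibly randomized.

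The frequency response of the filter is $Y(\omega)=\sum_jy_je^{-ij\omega}$. For $0<W<1$, define

$$
\lambda_y(W)=\min\{\lambda\ge0:\ \operatorname{meas}\{|Y|>\lambda\}\le W\}. \tag{5}
$$

This positive number is the gain that the filter maintains on its best fraction $W$ of the frequencies.

## 3 | AN ALGORITHM FOR THE IDENTIFICATION PROBLEM

Let $\epsilon,\delta\in(0,1/2)$ be an oversampling margin and a target accuracy. We assume that

$$
l\ge C_*\,\epsilon^{-6}(Km+n)\log^4(l/\delta), \tag{6}
$$

where $C_*$ is a sufficiently large absolute constant.

### 3.1 | The experiment

With the absolute constants $c_0\le1$ and $C_0\ge1$ of Lemmas 1 and 2, put

$$
\gamma=\frac{8C_0n}{\epsilon},\quad \rho=\frac{c_0}{\gamma\log\gamma},\quad \eta=10^{-4}\epsilon,\quad P=\Big\lceil\frac{\pi}{\eta\rho}\Big\rceil,\quad \Delta=\frac\pi P,
$$

$$
D=\lceil\log_2(l/\delta)\rceil,\quad q_0=\Big\lfloor\frac{\epsilon l}{100P}\Big\rfloor,\quad q=\Big\lfloor\frac{(1-\epsilon/10)l}{2P}\Big\rfloor,\quad \nu=\Big\lceil\frac{(1+\epsilon/2)m}{2q}\Big\rceil .
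$$

Then $\Delta\le\eta\rho$, $n\Delta\le\gamma\Delta\le\eta$, and $P\le C\epsilon^{-2}n\log l$. From (6), we get

$$
q\ge C'\epsilon^{-2}D^3,\qquad q_0\ge C'D,\qquad 2Pq\ge(1-\epsilon/8)l,\qquad \nu\le P-1, \tag{7}
$$

where $C'$ can be made arbitrarily large by increasing $C_*$.

The experiment consists of three independent records, with periods $2Pq_0$, $2Pq$, and $2Pq_0$. For a record of period $L$, draw $v_0,\dots,v_{L-1}$ independently from $\mu$, apply the inputs

$$
v_{L-n+1},\dots,v_{L-1},v_0,v_1,\dots,v_{L-1},
$$

and keep the last $L$ outputs. The three records use at most $l$ inputs. The remaining inputs are drawn independently, and their outputs are ignored. This experiment is white.

The outputs kept from a record form a circular convolution. Let $\tilde b$ and $\tilde e$ be the unitary discrete Fourier transforms of these outputs and of the noise. At the frequencies $\omega=2\pi k/L\in(0,\pi)$,

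$$
\tilde b(\omega)=Y(\omega)s(\omega)+\tau\tilde e(\omega),\qquad s(\omega)=a(\omega)^Tx,\qquad a(\omega)=\frac1{\sqrt L}\sum_{t=0}^{L-1}\psi(v_t)e^{-i\omega t}. \tag{8}
$$

The vectors $a(\omega)$ are known, and the $\tilde e(\omega)$ are independent standard complex Gaussians.

Put $I_j=[j\Delta,(j+1)\Delta)$. The intervals $I_1,\dots,I_{P-1}$ are called *cells*, and $\omega_I$ is the midpoint of the cell $I$. Each cell contains $q$ frequencies of the second record and $q_0$ frequencies of each of the others. The root mean square over the frequencies of a given record in $I$ is denoted $\operatorname{rms}_I$.

### 3.2 | The three steps

Where $1/Y$ is close to a polynomial $g$ of low degree, (8) gives $a^Tx\approx g\tilde b$, which is linear in $(x,g)$. The first step finds cells on which this approximation is valid and the noise is harmless.

**Step 1.** From the first record, compute $\alpha_I=\operatorname{rms}_I(\tilde b)$. Accept the cell $I$ if

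$$
\alpha_I\ge\tfrac12\max_{I'}\ \alpha_{I'}\,e^{-\gamma|\omega_I-\omega_{I'}|}. \tag{9}
$$

Select the $\nu$ accepted cells with the largest $\alpha_I$. If fewer than $\nu$ cells are accepted, return zero.

**Step 2.** Let $S$ be the set of frequencies of the second record in the selected cells. Let $\mathcal G\subset\mathbb C^S$ be the space of functions that agree on each of these cells with a complex polynomial in $\omega$ of degree less than $D$. Compute a unit vector $\hat x\in\mathbb R^m$ that minimizes the quadratic form

$$
Q(z)=\min_{g\in\mathcal G}\ \sum_{\omega\in S}|a(\omega)^Tz-g(\omega)\tilde b(\omega)|^2. \tag{10}
$$

**Step 3.** Using the frequencies of the third record in all cells, compute the vector $\hat y\in\mathbb R^n$ whose frequency response $\hat Y$ minimizes $\sum_\omega|\hat Y(\omega)a(\omega)^T\hat x-\tilde b(\omega)|^2$. Return $\hat x\hat y^T$.

### 3.3 | Computational work

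The maxima in (9) are obtained by one forward and one backward sweep. Step 2 requires an orthogonal factorization for each selected cell and one singular value decomposition. Step 3 is a linear least squares problem, the elimination step of variable projection. Including the Fourier transforms, the work is $O(l(m+n+D)^2)$, with the usual operation counts for dense factorizations. The algorithm uses no knowledge of $\tau$ or of the system.

## 4 | PERTURBATION THEORY

### 4.1 | The envelope of the frequency response

For a nonzero filter, define the envelope

$$
E(\omega)=\max_\theta|Y(\theta)|\,e^{-\gamma d(\omega,\theta)} .
$$

Put $h=\log|Y|$ and $H=\log E$. Then $H\ge h$, and $H$ is Lipschitz with constant $\gamma$. We call $\omega$ a *contact point* if $E(\omega)=|Y(\omega)|$. Any $\theta$ that attains the maximum in the definition of $E(\omega)$ is a contact point, because $E(\theta)\le E(\omega)e^{\gamma d(\omega,\theta)}=|Y(\theta)|$.

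Let $\mathcal P_t$ be the Poisson operator, which multiplies the $k$th Fourier coefficient by $e^{-|k|t}$.

**Lemma 1.** *If the absolute constant $c_0$ is small enough, then for real $\omega$ and complex $\zeta$ with $|\zeta-\omega|\le\rho$,*

$$
|Y(\zeta)-Y(\omega)|\le3E(\omega)\,|\zeta-\omega|/\rho. \tag{11}
$$

*Proof.* Write $\zeta=\theta\pm it$ with $0<t\le\rho$. Subharmonicity of the logarithm of the modulus, applied to the polynomial with coefficients $y_j$ or to its reversal, gives

$$
\log|Y(\zeta)|\le\mathcal P_th(\theta)+nt\le\mathcal P_tH(\theta)+nt .
$$

The first absolute moment of the Poisson kernel is at most $Ct\log(1/t)$. Hence, the right-hand side is at most $H(\omega)+C\gamma\rho\log(1/\rho)$, which is at most $H(\omega)+\log2$ for small $c_0$. Thus, $|Y(\zeta)-Y(\omega)|\le3E(\omega)$ on the disc, and the Schwarz lemma gives (11). □

By (11), the relative variation of $Y$ is small near a contact point. We need many contact points inside the set where the gain exceeds the noise. That set may be very small, so a relative estimate is required.

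**Lemma 2.** *If the absolute constant $C_0$ is large enough, then for every $\lambda>0$, the set $\Omega$ of contact points with $|Y|>\lambda$ satisfies*

$$
\operatorname{meas}\Omega\ge(1-C_0n/\gamma)\operatorname{meas}\{|Y|>\lambda\}.
$$

*Proof.* We can write $|Y(\omega)|$ as a constant times a product of at most $n-1$ factors $|1-\xi_je^{i\omega}|$, with $|\xi_j|\le1$. For $|\xi|\le1$ and $r=e^{-t}$,

$$
|1-r\xi|^2-r|1-\xi|^2=(1-r)(1-r|\xi|^2)\ge0 .
$$

Since $\mathcal P_t$ maps $\log|1-\xi_je^{i\omega}|$ to $\log|1-r\xi_je^{i\omega}|$, it follows that $\mathcal P_th\ge h-nt/2$. The function $H$ is the supremum of the functions $h(\cdot+\theta)-\gamma|\theta|$, and $\mathcal P_t$ is positive and commutes with translations. Therefore, also $\mathcal P_tH\ge H-nt/2$.

Put $w=\max(H-\log\lambda,0)$ and $U=\{w>0\}$. Then $w-\mathcal P_tw$ is at most $nt/2$ on $U$ and at most 0 elsewhere. Its mean is zero, so

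$$
\|w-\mathcal P_tw\|_1\le nt\operatorname{meas}U .
$$

As $w$ is Lipschitz, $(w-\mathcal P_tw)/t$ converges in $L^2$ when $t\to0$. The limit $v$ has the Fourier coefficients of $w$ multiplied by $|k|$. It satisfies $\|v\|_1\le n\operatorname{meas}U$, and its conjugate function is $-w'$. Kolmogorov's weak type inequality for conjugate functions (chapter III of the work of Katznelson[18]) now gives

$$
\operatorname{meas}\{|w'|\ge\gamma\}\le C_0\|v\|_1/\gamma\le(C_0n/\gamma)\operatorname{meas}U .
$$

If $\omega\in U$ is not a contact point, then $E(\omega)$ is attained at some $\theta\ne\omega$, and $H$ increases at the rate $\gamma$ as $\omega$ moves toward $\theta$. Hence, $|w'|=\gamma$ almost everywhere on $U\setminus\Omega$. The lemma follows, since $U\supset\{|Y|>\lambda\}$. □

### 4.2 | Estimates for the random input

Let $N=2q\nu$, and identify $\mathbb C^S$ with $\mathbb R^N$. The space $\mathcal G$ carries the Euclidean norm of $\mathbb C^S$.

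**Lemma 3.** *Assume (6). Each of the following statements holds with probability at least $1-l^{-2}$.*

*(a) For the first or the third record and a fixed unit vector $z$, all cells satisfy*

$$
0.9\le\operatorname{rms}_I(a^Tz)\le1.1,\qquad \operatorname{rms}_I(\tilde e)\le2 .
$$

*(b) For the second record, a fixed unit vector $x$, and $\nu$ fixed cells, the real linear map*

$$
M:\ x^\perp\oplus\mathcal G\to\mathbb C^S,\qquad M(z,g)=N^{-1/2}a^Tz-gs,
$$

*has all its singular values in $[\epsilon/100,\,4]$, and $\|g\tilde e\|\le2\|g\|$ for all $g\in\mathcal G$.*

The proof is deferred to Appendix A.

### 4.3 | The error of the algorithm

Let $(x,y)$ be a system, and put

$$
W=(1+\epsilon)m/l,\qquad\lambda=\lambda_y(W)/4 .
$$

In the next lemma and in the proof of Theorem 1, we move the factor $\|x\|$ from $x$ to $y$, keeping $\lambda$ fixed. Then $\|x\|=1$, $\|y\|\le2$, and $\operatorname{meas}\{|Y|>\lambda\}\ge W$. We abbreviate $Y_I=Y(\omega_I)$ and $E_I=E(\omega_I)$.

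**Lemma 4.** *Let $\tau\le\lambda/1000$, and let the first record satisfy Lemma 3(a) with $z=x$. Then at least $\nu$ cells are accepted, and every selected cell satisfies*

$$
|Y_I|\ge\max(E_I/3,\ \lambda/2). \tag{12}
$$

*Proof.* From (8) and (11), every cell satisfies

$$
\big|\alpha_I-|Y_I|\big|\le0.1|Y_I|+2\eta E_I+2\tau . \tag{13}
$$

In particular, $\alpha_I\le1.11E_I+2\tau$. Since $H$ is Lipschitz, the maximum in (9) is also at most $1.11E_I+2\tau$.

Suppose that $|\omega_I-\theta|\le2\Delta$ for a contact point $\theta$ with $|Y(\theta)|\ge\lambda/2$. Then $|Y_I|\ge(1-6\eta)|Y(\theta)|$ by (11), and $E_I\le e^{2\eta}|Y(\theta)|$. Hence, (13) gives

$$
\alpha_I\ge0.8\,|Y(\theta)|. \tag{14}
$$

The maximum in (9) is at most $1.2|Y(\theta)|$, so $I$ is accepted.

By Lemma 2 and (7),

$$
2qP\operatorname{meas}\Omega\ge(1-\epsilon/8)^2(1+\epsilon)m\ge(1+\epsilon/2)m .
$$

As $\Omega$ is symmetric about 0, it meets at least $\nu$ of the intervals $I_0,\dots,I_{P-1}$. If $I_0$ is among them, replace it by the first interval that $\Omega$ does not meet; if there is no such interval, take all $P-1\ge\nu$ cells. We obtain $\nu$ cells whose midpoints lie within $2\Delta$ of $\Omega$. They are accepted, and they satisfy $\alpha_I\ge0.8\lambda$.

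Now let $I$ be selected. Then $\alpha_I\ge0.8\lambda$, and therefore $E_I\ge\lambda/2$. Since $|Y|$ is even, $E_I$ is attained at a contact point $\theta\in[0,\pi]$, and $|Y(\theta)|\ge E_I$. Apply (14) to a cell $I'$ with $|\omega_{I'}-\theta|\le2\Delta$. The test (9) then yields

$$
\alpha_I\ge0.4\,e^{-2\eta}E_I\ge0.39E_I .
$$

Inserting this and $2\tau\le\alpha_I/400$ in (13), we get $|Y_I|\ge0.9\alpha_I$, which implies (12). □

**Theorem 1.** *Assume (4) and (6), and let $(x,y)$ be any system. There is an absolute constant $c>0$ such that, if*

$$
\tau\le c\,\epsilon\delta\,\min\big\{1,\ \lambda_y\big((1+\epsilon)m/l\big)\big\},
$$

*then the algorithm of Section 3 has error at most $\delta$ with probability at least $1-1/l$.*

*Proof.* We use Lemma 3 four times, always conditionally on the preceding records. The total probability of failure is at most $4l^{-2}\le1/l$.

*Approximation of $1/Y$.* Let $I$ be selected. By (11) and (12), we have $|Y(\zeta)-Y_I|\le|Y_I|/2$ for $|\zeta-\omega_I|\le\rho/18$, and

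$$
|Y/Y_I-1|\le5\eta\quad\text{on }I. \tag{15}
$$

Let $g$ be the Taylor polynomial of $1/Y$ at $\omega_I$ of degree $D-1$. Since $|\omega-\omega_I|\le9\eta\cdot\rho/18$ on $I$, Cauchy's estimates give $|1-gY|\le6\cdot2^{-D}$ and $|g|\le8/\lambda$ there. Lemma 3(b), applied to the constant function, shows that the norms of $s$ and $\tilde e$ on $S$ are at most $C\sqrt N$. Using these polynomials in (10), we obtain

$$
Q(x)^{1/2}\le\|(1-gY)s\|+\tau\|g\tilde e\|\le C\sqrt N\,(2^{-D}+\tau/\lambda). \tag{16}
$$

*The error in $\hat x$.* Let $z\perp x$. Any $g\in\mathcal G$ can be written on each selected cell as $g=\sqrt N\,g_1/Y_I$, with $g_1\in\mathcal G$. Then

$$
N^{-1/2}(a^Tz-g\tilde b)=M(z,g_1)-(Y/Y_I-1)\,g_1s-\tau g_1\tilde e/Y_I .
$$

By Lemma 3(b), (12), and (15), the norm of this vector is at least

$$
\big(\epsilon/100-20\eta-4\tau/\lambda\big)\,\|(z,g_1)\|\ge(\epsilon/200)\|z\| .
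$$

Thus, $Q(z)^{1/2}\ge\epsilon\sqrt N\|z\|/200$ on $x^\perp$.

Let $z$ be the component of $\hat x$ orthogonal to $x$. Since $Q^{1/2}$ is a seminorm and $Q(\hat x)\le Q(x)$, we have $Q(z)^{1/2}\le2Q(x)^{1/2}$. After changing the signs of both $x$ and $y$ if necessary, (16) gives

$$
\|\hat x-x\|\le\sqrt2\,\|z\|\le C\epsilon^{-1}(2^{-D}+\tau/\lambda). \tag{17}
$$

*The error in $\hat y$.* For functions on the frequencies of the third record, put $[r]^2=P^{-1}\sum_I\operatorname{rms}_I(r)^2$. We claim that, if the unit vector $z$ satisfies Lemma 3(a), then

$$
\tfrac12\|v\|\le[\,V\,a^Tz\,]\le2\|v\| \tag{18}
$$

for every $v\in\mathbb R^n$ with frequency response $V$.

To see this, let $\beta_j$ and $\beta_j'$ be the quadratic means of $|V|$ and $|V'|$ over the whole interval $I_j$. On this interval, $|V|$ differs from $\beta_j$ by at most $\Delta\beta_j'$. By Parseval's identity,

$$
\frac1P\sum_{j=0}^{P-1}\beta_j^2=\|v\|^2,\qquad\frac1P\sum_{j=0}^{P-1}\beta_j'^2\le n^2\|v\|^2 .
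$$

The omitted interval contributes $\beta_0^2/P\le n\|v\|^2/P$. As $n\Delta\le\eta$, the triangle inequality gives (18).

The third record is independent of $\hat x$. We may therefore use (18) for $z=\hat x$ and for the direction of $x-\hat x$. Step 3 is an orthogonal projection, so

$$
\tfrac12\|\hat y-y\|\le[(\hat Y-Y)a^T\hat x]\le[\tilde b-Ya^T\hat x]\le2\|y\|\,\|\hat x-x\|+2\tau .
$$

Together with (17), this bounds the error by $C\epsilon^{-1}(\delta/l+\tau/\lambda)+C\tau$, which is at most $\delta$. □

## 5 | LOWER BOUNDS

### 5.1 | Conditioning of Hammerstein tensors

Let $\Phi\in\mathbb R^{l'\times m}$ have the rows $\phi(u_t)^T$, and let $B\in\mathbb R^{l\times l'}$ be the matrix of convolution with $y$. Then (1) reads $b=B\Phi x+\tau e$, and $J_x=B\Phi$ is the block of the Jacobian that belongs to $x$.

**Lemma 5.** *For every $\lambda>0$, at most $l'\operatorname{meas}\{|Y|>\lambda\}$ singular values of $B$ exceed $\lambda$, and*

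$$
\sum_i\min(\sigma_i(B)^2,\lambda^2)\le l'\int\min(|Y|^2,\lambda^2).
$$

*Proof.* Fix $\theta$, and put $\omega_k=\theta+2\pi k/l'$. Let $Z$ be the unitary matrix of order $l'$ with elements $e^{i\omega_kt}/\sqrt{l'}$, where $2-n\le t\le l$. Then $BZ=Z_1\operatorname{diag}(Y(\omega_k))$, where $Z_1$ consists of $l$ rows of $Z$. Hence, $\sigma_i(B)$ is at most the $i$th largest of the numbers $|Y(\omega_k)|$. Both statements follow by averaging over $\theta$. □

Let $T_k$ be the Chebyshev polynomial of degree $k$. For $0<\theta<\pi/2$, we have $\operatorname{arccosh}(\sec\theta)=\int_0^\theta\sec t\,dt$, and consequently

$$
\tfrac12e^{k\theta}\le T_k(\sec\theta)\le e^{k\theta\sec\theta}. \tag{19}
$$

**Lemma 6.** *For $0<W<1$ and an integer $1\le k\le n$, there is a unit vector $y\in\mathbb R^n$ such that $\lambda=\lambda_y(W)$ satisfies*

$$
\lambda^2\le4n\,e^{-\pi(n-k)W},\qquad\int\min(|Y|^2,\lambda^2)\le4\Big(nW+\frac nk\Big)e^{-\pi(n-k)W}.
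$$

*Proof.* Consider the product of a moving sum and a Dolph–Chebyshev filter,

$$
Y_0(\omega)=\Big(\sum_{j=0}^{k-1}e^{-ij\omega}\Big)\,e^{-i(n-k)\omega/2}\,T_{n-k}\Big(\frac{\cos(\omega/2)}{\cos(\pi W/2)}\Big).
$$

It is the frequency response of a real filter of length $n$. Put $\beta=T_{n-k}(\sec(\pi W/2))$. The norm of the filter is at least $|Y_0(0)|/\sqrt n=k\beta/\sqrt n$.

For $\pi W\le|\omega|\le\pi$, the Chebyshev factor has modulus at most 1. On this set, $|Y_0|\le k$, and the integral of $|Y_0|^2$ is at most $k$. After normalization, we get $\lambda^2\le n/\beta^2$ and

$$
\int\min(|Y|^2,\lambda^2)\le W\lambda^2+\frac{n}{k\beta^2}.
$$

It remains to use (19). □

These lemmas have a direct consequence for the least squares problem.

**Proposition 1.** *Let $l\ge m\ge3$. There is a unit filter $y$ such that, for every basis and every input sequence,*

$$
\sigma_{m-1}(J_x)\le2\sqrt n\,\exp\Big(-\frac{\pi(m-2)(n-1)}{2l'}\Big)\,\|\Phi\|_2 .
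$$

*Proof.* Use Lemma 6 with $k=1$ and $W=(m-2)/l'$. By Lemma 5, $\sigma_{m-1}(B)\le\lambda_y(W)$. □

The bound covers the two smallest singular values of $J_x$. It therefore remains valid for the smallest singular value of the Jacobian after any one column has been deleted. In other words, no choice of the linear constraint used by Eldén and Ahmadi-Asl[1] removes this effect.

### 5.2 | A bound for all estimators

**Theorem 2.** *Assume (4), and let $0<\epsilon<1/2$ and $l\ge m\ge10/\epsilon$. Let $y$ be a unit filter, known to the experimenter, and put $\lambda=\lambda_y((1-\epsilon)m/l')$. Suppose that one of the following holds:*

*(i) the experiment is arbitrary, and $\tau^2\ge K(l'/m)\lambda^2$;*

*(ii) the experiment is white, and $\tau^2\ge(l'/m)\int\min(|Y|^2,\lambda^2)$.*

*Then, for every estimator, there is a system $(x,y)$ for which the error is at least $\epsilon/360$ with probability at least $1/2$.*

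*Proof.* Draw $x$ from $N(0,I_m/m)$. Given the random choices of the experimenter, the inputs are functions of the earlier outputs. The density of $b$ given $x$ is therefore proportional to $\exp(-\|b-B\Phi x\|^2/2\tau^2)$, where $\Phi$ may depend on $b$ but not on $x$. Thus, with or without feedback, the posterior law of $x$ is Gaussian with covariance

$$
(mI_m+F)^{-1},\qquad F=\tau^{-2}\Phi^TB^TB\Phi .
$$

Split $B=B_1+B_2$, where $B_1$ contains the terms of the singular value decomposition with $\sigma_i>\lambda$. By Lemma 5, its rank is at most $(1-\epsilon)m$. Let $\Psi$ have the rows $\psi(u_t)^T$. The subspace

$$
\mathcal V=\ker(B_1\Psi)\cap\bar\phi^{\,\perp}
$$

has dimension at least $\epsilon m-1\ge\epsilon m/2$, and $B\Phi=B_2\Psi$ on $\mathcal V$. Hence, the compression of $F$ to $\mathcal V$ has trace at most $\|B_2\Psi\|^2/\tau^2$.

In case (i), this is at most $\lambda^2l'Km/\tau^2\le m^2$. In case (ii), we have $\mathbb E\,\Psi\Psi^T\preceq2mI$, so Lemma 5 gives

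$$
\mathbb E\|B_2\Psi\|^2/\tau^2\le2m\|B_2\|^2/\tau^2\le2m^2 .
$$

In both cases, the trace is at most $20m^2$ with probability at least 0.9.

On this event, at most $\epsilon m/4$ eigenvalues of the compression exceed $80m/\epsilon$. By the Courant–Fischer theorem, $F$ has $k\ge\epsilon m/4$ eigenvalues that are at most $80m/\epsilon$. Along the corresponding eigenvectors, the posterior variance is at least $\epsilon/(81m)$.

Among all balls of a given radius, the one centered at the mean has the largest Gaussian measure. Therefore, any ball of radius $\epsilon/360$ has posterior probability at most

$$
\Pr(\chi_k^2\le k/400)\le(e/400)^{k/2}<0.1 .
$$

Since $\|\hat X-xy^T\|\ge\|\hat Xy-x\|$, the error is at least $\epsilon/360$ with probability at least 0.81.

Finally, Chebyshev's inequality shows that $\|x\|\notin[1/2,2]$ with probability at most $32/(9m)<0.2$. Some $x$ with $1/2\le\|x\|\le2$ must thus have the stated property. □

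Theorems 1 and 2 locate the admissible noise level of each system by the same quantity, the gain $\lambda_y$ at a bandwidth close to $m/l$.

## 6 | THE NUMBER OF SAMPLES

It remains to find the smallest possible value of $\lambda_y(W)$. We use theorem 1.2 of the work of Tikhonov and Yuditskii:[15] if a polynomial of degree at most $k$ has modulus at most 1 on the unit circle outside a set of normalized measure at most $W<1$, then its modulus is at most $T_k(\sec(\pi W/2))$ on the whole circle.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1/2)$. Assume (4), and assume (6) with $\epsilon/4$ in place of $\epsilon$. There is $\tau_0>0$, depending only on $\epsilon$, $\delta$, and $K$, such that the following statements hold for $0<\tau\le\tau_0$.*

*(a) If*

$$
l\ge(1+\epsilon)\,\frac\pi2\,\frac{mn}{\log(\sqrt n/\tau)},
$$

*then, for every system, the white experiment and the algorithm of Section 3, with margin $\epsilon/4$, give error at most $\delta$ with probability at least $1-1/l$.*

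*(b) If*

$$
l\le(1-\epsilon)\,\frac\pi2\,\frac{mn}{\log(\sqrt n/\tau)},
$$

*then, for every white experiment and every estimator, there is a system for which the error is at least $\epsilon/1440$ with probability at least $1/2$.*

*(c) If*

$$
l\le(1-\epsilon)\,\frac\pi2\,\frac{mn}{\log(n/\tau)},
$$

*then the conclusion of (b) holds for every experiment, including those with feedback.*

*Proof.* (a) Let $y$ be a unit filter, and put

$$
W=(1+\epsilon/4)m/l,\qquad\lambda=\lambda_y(W),\qquad A=\pi nW .
$$

By (6), $\sec(\pi W/2)\le1+\epsilon/8$. The Remez inequality and (19) give $\max|Y|^2\le\lambda^2e^{(1+\epsilon/8)A}$. By Parseval's identity, $1\le\lambda^2+W\max|Y|^2$. Since $W=A/(\pi n)\le3e^{\epsilon A/8}/(\epsilon n)$, we obtain

$$
\lambda^{-2}\le1+\frac3{\epsilon n}\,e^{(1+\epsilon/4)A}.
$$

The assumption on $l$ implies

$$
(1+\epsilon/4)A\le\frac{(1+\epsilon/4)^2}{1+\epsilon}\log\frac n{\tau^2}\le(1-\epsilon/4)\log\frac n{\tau^2}.
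$$

Therefore, $\tau^2/\lambda^2\le\tau^2+3\tau^{\epsilon/2}/\epsilon$. This tends to zero with $\tau$, uniformly in the filter and in the dimensions, so Theorem 1 applies.

(b) and (c). Put $\Lambda=\log(n/\tau^2)$ in case (b) and $\Lambda=\log(n^2/\tau^2)$ in case (c). In both cases, the assumption is $l\le(1-\epsilon)\pi mn/\Lambda$. For small $\tau_0$, this implies $l\le mn$, and then (6) gives $m,n\ge40/\epsilon$. It also follows from (6) that $l'\le(1+\epsilon/8)l$.

Take the filter of Lemma 6 with

$$
W=(1-\epsilon/4)m/l',\qquad k=\lceil\epsilon n/8\rceil\le\epsilon n/4 .
$$

Then

$$
\pi(n-k)W\ge\frac{(1-\epsilon/4)^2}{(1+\epsilon/8)(1-\epsilon)}\,\Lambda\ge(1+\epsilon/4)\Lambda .
$$

Consequently, $e^{-\pi(n-k)W}\le e^{-\Lambda}\tau^{\epsilon/2}$. Moreover, $\pi nW\ge1$, so that $l'/m\le1/W\le\pi n$.

In case (b), Lemma 6 yields

$$
\frac{l'}m\int\min(|Y|^2,\lambda^2)\le4n\Big(1+\frac{8\pi}\epsilon\Big)e^{-\Lambda}\tau^{\epsilon/2}=4\Big(1+\frac{8\pi}\epsilon\Big)\tau^{2+\epsilon/2}.
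$$

In case (c), it yields

$$
K\frac{l'}m\lambda^2\le4\pi Kn^2e^{-\Lambda}\tau^{\epsilon/2}=4\pi K\tau^{2+\epsilon/2}.
$$

For small $\tau_0$, both right-hand sides are at most $\tau^2$. Theorem 2, with $\epsilon/4$ in place of $\epsilon$, completes the proof. □

For $\delta<\epsilon/1440$, parts (a) and (b) determine the threshold (2) within a factor $1\pm\epsilon$. The statements about input design in Section 1 follow from (a) and (c), since $\log(n/\tau)\le2\log(\sqrt n/\tau)$. The lower bounds hold even if the filter is known, so, to leading order, not knowing it costs no samples in the worst case for white experiments.

## 7 | CONCLUSIONS AND FUTURE WORK

For small Gaussian noise, a bounded orthonormal basis, and sample sizes satisfying (6), we have determined the worst-case number of samples for Hammerstein identification with white experiments, including the constant. The same number is optimal among all experiments within a factor of two, and asymptotically exactly optimal when $\log(1/\tau)/\log n\to\infty$. The obstruction is a narrow passband of the filter, which neither a change of basis nor a change of constraint removes. Gaussian random tensors do not exhibit it, and they can therefore be optimistic test problems for Hammerstein identification.

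Some questions remain. The exact threshold for designed inputs, which lies between (2) and (3), is not known when $\tau$ is only polynomially small in $n$. Our upper bound uses periodic extensions of the input, and we have not treated purely independent inputs. We have not optimized the constants and logarithms in (6), nor tested the algorithm numerically. Finally, it would be of interest to know whether the unweighted least squares solution, computed by variable projection from the estimate of Section 3, also attains the threshold.

## REFERENCES

1. Eldén L, Ahmadi-Asl S. Solving bilinear tensor least squares problems and application to Hammerstein identification. Numer Linear Algebra Appl. 2019;26:e2226.
2. Bai EW. An optimal two-stage identification algorithm for Hammerstein–Wiener nonlinear systems. Automatica. 1998;34:333–338.
3. Wang J, Zhang Q, Ljung L. Revisiting Hammerstein system identification through the two-stage algorithm for bilinear parameter estimation. Automatica. 2009;45:2627–2633.
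4. Candès EJ, Plan Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans Inf Theory. 2011;57:2342–2359.
5. Li Y, Lee K, Bresler Y. Identifiability and stability in blind deconvolution under minimal assumptions. IEEE Trans Inf Theory. 2017;63:4619–4633.
6. Ahmed A, Recht B, Romberg J. Blind deconvolution using convex programming. IEEE Trans Inf Theory. 2014;60:1711–1732.
7. Li X, Ling S, Strohmer T, Wei K. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. Appl Comput Harmon Anal. 2019;47:893–934.
8. Chen Y, Fan J, Wang B, Yan Y. Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs. J Am Stat Assoc. 2023;118:858–868.
9. Krahmer F, Stöger D. On the convex geometry of blind deconvolution and matrix completion. Commun Pure Appl Math. 2021;74:790–832.
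10. Landau HJ. Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. 1967;117:37–52.
11. Slepian D. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. Bell Syst Tech J. 1978;57:1371–1430.
12. Dolph CL. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. Proc IRE. 1946;34:335–348.
13. Ling S, Strohmer T. Self-calibration and bilinear inverse problems via linear least squares. SIAM J Imaging Sci. 2018;11:252–292.
14. Pintelon R, Schoukens J. System identification: a frequency domain approach. 2nd ed. Hoboken, NJ: Wiley; 2012.
15. Tikhonov S, Yuditskii P. Sharp Remez inequality. Constr Approx. 2020;52:233–246. arXiv:1809.09726.
16. Brailovskaya T, van Handel R. Universality and sharp matrix concentration inequalities. Geom Funct Anal. 2024;34:1734–1838. arXiv:2201.05142.
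17. Kiefer J, Wolfowitz J. The equivalence of two extremum problems. Can J Math. 1960;12:363–366.
18. Katznelson Y. An introduction to harmonic analysis. 3rd ed. Cambridge, UK: Cambridge University Press; 2004.
19. Vershynin R. Introduction to the non-asymptotic analysis of random matrices. In: Eldar YC, Kutyniok G, editors. Compressed sensing. Cambridge, UK: Cambridge University Press; 2012. p. 210–268.

## APPENDIX A: PROOF OF LEMMA 3

We use the spectrum universality theorem in section 2.2.1 of the work of Brailovskaya and van Handel.[16] Let $X$ be a self-adjoint matrix of order $d$ that is the sum of a deterministic matrix and of independent centered self-adjoint matrices of norm at most $R$. Put

$$
\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|_2,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E\,|v^*(X-\mathbb EX)w|^2 .
$$

Consider a Gaussian matrix whose elements have the same means and covariances as those of $X$. With probability at least $1-de^{-t}$, the Hausdorff distance between the two spectra is at most

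$$
\varrho=C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big). \tag{A1}
$$

Now let $M$ be a real $p\times r$ matrix, $r\le p\le l$, that is a sum of independent centered matrices, and let $G$ be its Gaussian counterpart. Apply the theorem with $t=5\log l$ to

$$
X=\begin{pmatrix}0&M^T&2\varrho I\\M&0&0\\2\varrho I&0&0\end{pmatrix}.
$$

The deterministic blocks do not affect the parameters in (A1). The spectrum of $X$ consists of 0 and the numbers $\pm(\sigma_i(M)^2+4\varrho^2)^{1/2}$. None of the latter is within $\varrho$ of 0. Hence, with probability at least $1-3l^{-4}$,

$$
\sigma_{\min}(M)\ge\sigma_{\min}(G)-3\varrho,\qquad\sigma_{\max}(M)\le\sigma_{\max}(G)+3\varrho . \tag{A2}
$$

Here, $\sigma^2=\max(\|\mathbb EM^TM\|_2,\|\mathbb EMM^T\|_2)$. Up to a constant factor, $\sigma_*^2$ is the supremum of $\mathbb E(v^TMw)^2$ over real unit vectors.

For frequencies $\omega,\omega'\in(0,\pi)$ of one record, (4) gives

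$$
\mathbb E\,a(\omega)a(\omega')^*=\delta_{\omega\omega'}I_m,\qquad\mathbb E\,a(\omega)a(\omega')^T=0 .
$$

In the Gaussian counterparts below, the $a(\omega)$ are therefore independent standard complex Gaussian vectors.

*Part (a).* For a cell $I$, regard $(q_0^{-1/2}a(\omega)^Tz)_{\omega\in I}$ as a real matrix with one column. By (8), it is a sum of $L=2Pq_0\ge\epsilon l/100$ independent terms, with

$$
R^2\le Km/L,\qquad\sigma=1,\qquad\sigma_*^2\le C/q_0 .
$$

By (6) and (7), we have $3\varrho\le0.05$. The Gaussian counterpart has norm in $[0.95,1.05]$, except with probability $2e^{-cq_0}$, and the same holds for $\operatorname{rms}_I(\tilde e)$. Now use (A2) and a union bound over the fewer than $l$ cells.

*Part (b).* Let $g$ be a polynomial of degree less than $D$, and let $g_{\max}$ be its maximum modulus between the first and the last frequency of a cell. By Markov's inequality for the derivative, $|g|\ge g_{\max}/2$ on a subinterval of relative length $1/(4D^2)$. This subinterval contains at least $q/(8D^2)$ of the frequencies. Hence,

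$$
\max_{\omega\in S}|g(\omega)|^2\le\frac{32D^2}{q}\,\|g\|^2\qquad\text{for all }g\in\mathcal G. \tag{A3}
$$

Consider first the Gaussian counterpart $G(z,g)=G_1z-gs$. Here, $G_1$ is an $N\times(m-1)$ matrix with independent $N(0,1/2N)$ elements. It is independent of $s$, because $z\perp x$.

For a fixed unit vector $g\in\mathcal G$ supported on one cell, $\|gs\|^2$ is a weighted mean of independent exponential variables. By (A3) and Bernstein's inequality, it differs from 1 by more than $1/4$ with probability at most $2e^{-cq/D^2}$. Take a $1/4$-net of at most $9^{2D}$ such vectors in each cell. By (7) and the usual net argument,[19] with probability at least $1-l^{-3}$,

$$
\tfrac12\|g\|\le\|gs\|\le2\|g\|\qquad\text{for all }g\in\mathcal G. \tag{A4}
$$

The same argument gives the assertion about $\tilde e$.

Condition on $s$, and project $G_1$ onto the orthogonal complement of $\{gs:g\in\mathcal G\}$. The result is a Gaussian matrix with $N(1-D/q)$ rows. We have $N\ge(1+\epsilon/2)m$ and $N\ge2q$. By (7) and corollary 5.35 of the work of Vershynin,[19] except with probability $4l^{-3}$, we have $\|G_1\|_2\le2$, and the smallest singular value of the projected matrix is at least

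$$
\frac{\sqrt{N(1-D/q)}-\sqrt m-\sqrt{6\log l}}{\sqrt{2N}}\ge\frac\epsilon{15}.
$$

Thus, $\|z\|\le(15/\epsilon)\|G(z,g)\|$. By (A4), also $\|g\|\le2\|G(z,g)\|+4\|z\|$. It follows that $\sigma_{\min}(G)\ge\epsilon/76$ and $\sigma_{\max}(G)\le3$.

The map $M$ itself is the sum of the $L=2Pq$ independent maps

$$
(z,g)\mapsto L^{-1/2}e^{-i\omega t}\big(N^{-1/2}\psi(v_t)^Tz-g(\omega)\psi(v_t)^Tx\big),
$$

so $R\le2\sqrt{Km/L}$. The other two parameters depend only on covariances and can be computed from $G$. For unit vectors $(z,g)$ and $v$,

$$
\mathbb E\|G(z,g)\|^2\le1,\qquad\mathbb E\|G^Tv\|^2\le\frac{m}{2N}+1,\qquad\mathbb E\big(v^TG(z,g)\big)^2\le\frac1N+\max_\omega|g(\omega)|^2 .
$$

Hence, $\sigma^2\le2$, and $\sigma_*^2\le CD^2/q$ by (A3). With (6) and (7), formula (A1) gives $3\varrho\le\epsilon/400$. By (A2), the singular values of $M$ lie in $[\epsilon/100,4]$. The probabilities of failure add up to less than $l^{-2}$. □
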